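# Multi-Start IRLS for Modal Linear Regression: Basin of the Estimator and Number of Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**—The estimator of modal linear regression (MLR) is the global maximizer of a kernel-based objective function. It is commonly sought by running iteratively reweighted least squares (IRLS) from several initial points, and with an Epanechnikov kernel each run stops after finitely many steps. We ask "how many restarts are needed before a run stops at the estimator?". For $n$ iid samples and any fixed dimension $p$, we first show that the basin of attraction of the estimator has diameter of exact order $1/n$, although the population objective function is strongly concave around the true parameter. Hence of order $n^p$ random restarts are necessary and sufficient, which matches the cost bound of exhaustive enumeration. Secondly, we determine what fewer restarts achieve: at the optimal bandwidth, the best of $n^\mu$ runs, $0<\mu<p$, misses the estimator by $n^{-\max\{3/7,\,\mu/p\}+o(1)}$. These results hold for every kernel with a convex piecewise-linear profile. With a Biweight kernel, which such kernels approximate arbitrarily well, a bounded number of restarts suffices.

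**Index Terms**—Modal linear regression, IRLS, Multi-start, Basin of attraction, Epanechnikov kernel, Biweight kernel, Persistence

## I. Introduction

Modal linear regression (MLR) [1]–[3] fits a linear model to the conditional mode of a response by maximizing a sum of kernel values of the residuals. Yamasaki and Tanaka [4] studied the choice of the kernel. They found that a Biweight kernel minimizes the asymptotic mean squared error (AMSE) among non-negative kernels. They also proved that iteratively reweighted least squares (IRLS) with an Epanechnikov kernel terminates in finitely many iterations. Since the objective function can have several peaks, they ran the IRLS from several random initial points.

The statistical theory concerns the highest peak, whereas the termination theorem does not say where a run stops. This leaves two questions: "from which initial points does the IRLS reach the estimator?" and "how close does a given number of restarts come?". The objective function converges uniformly to a function that is strongly concave near the true parameter, so one might expect a few restarts to be enough.

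In Section III, we show that this expectation fails for an Epanechnikov kernel and for every other kernel with a convex piecewise-linear profile. The estimator is enclosed by spheres that no IRLS step crosses inward, and its basin has diameter of order $1/n$. Up to a constant factor, this is the size of the region from which a single step reaches it.

In Section IV, we deduce that the required number of restarts has order $n^p$, and we find the exponent of the error left by fewer restarts. We also show that a Biweight kernel has no such obstruction. Section V concludes the paper, and all proofs are given in the Appendix.

## II. Existing Researches on MLR and Multi-Start IRLS

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be iid copies of $(X,Y)$, and suppose that the conditional mode of $Y$ is $\tilde\theta^\top X$. Write $e_i(\theta)=y_i-\theta^\top x_i$. For a kernel $K$ and a bandwidth $h=h_n$, the MLR estimator $\hat\theta_n$ maximizes

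$$O(\theta)=\frac1{nh}\sum_{i=1}^nK\big(e_i(\theta)/h\big)$$

over a parameter space $\Theta$. With the weight $\omega(hs)=-K'(s)/s$, the IRLS is $\theta_{t+1}=T(\theta_t)$, where

$$T(\theta)=\theta+H(\theta)^{-1}G(\theta),\qquad G(\theta)=\sum_i\omega(e_i(\theta))\,e_i(\theta)\,x_i,\qquad H(\theta)=\sum_i\omega(e_i(\theta))\,x_ix_i^\top .$$

Put $S=nh^3O$. If the profile $s\mapsto K(\sqrt s)$ is convex and non-increasing, the minorization in [4] gives

$$S(T(\theta))-S(\theta)\ge\tfrac12G(\theta)^\top H(\theta)^{-1}G(\theta).\tag{1}$$

For the related mean shift algorithm, [5] proves that a slightly modified Epanechnikov iteration stops at a local maximum, and [6] proves convergence to a critical point for a class that includes a Biweight kernel. Neither addresses which peak is reached. The irregular number of peaks of Epanechnikov density estimates is studied in [7].

For smooth objective functions, [8] analyzes random initialization through basins of attraction, and [9] proves that hill climbing is consistent on each population basin. The need for many restarts of the EM algorithm shown in [10] comes from bad local maxima of the population likelihood. The obstruction found below is present even when the population objective function has a single peak.

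With an Epanechnikov kernel, the MLR is a truncated least-squares problem. It can be solved exactly by enumerating the $O(n^p)$ cells of a hyperplane arrangement [11], [12], and the multi-start IRLS is the cheap alternative. We know of no earlier result on the size of the basin of the global optimum for this problem.

## III. Basin of the MLR Estimator

### A. Polygonal Kernels and Assumptions

**Definition 1 (polygonal kernel).** A normalized kernel is *polygonal* if

$$K(s)=\frac12\sum_{l=1}^k\alpha_l\,(b_l^2-s^2)_+,\qquad \alpha_l>0,\quad 0<b_1<\dots<b_k .$$

Its weight is $\omega(e)=\sum_l\alpha_l\mathbb 1\{|e|\le b_lh\}$.

An Epanechnikov kernel is the case $k=1$. For a polygonal kernel $T$ takes finitely many values, so (1) gives finite termination as in [4].

Let $f(e|x)$ be the conditional density of $Y-\tilde\theta^\top X$. We assume the following throughout.

- **(A1)** The dimension $p$ is fixed, $X$ is bounded, and $\Theta$ is compact with $\tilde\theta$ in its interior.
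- **(A2)** $f$ and its first three derivatives in $e$ are uniformly bounded. Moreover $f(e|x)<f(0|x)$ for $e\ne0$, and $\inf_xf(e|x)$ is bounded away from zero on bounded sets of $e$.
- **(A3)** $\tilde{\mathrm A}=\mathrm E[f''(0|X)XX^\top]$ is negative definite.
- **(A4)** $h\to0$ and $nh^5/\log n\to\infty$.

Condition (A4) is the bandwidth condition of [4], and the simulation model of [4] satisfies (A1)–(A3). A run that leaves $\Theta$ is stopped and discarded. The set $\Theta$ may be arbitrarily large.

**Definition 2 (basin).** The *basin* $\mathcal B_n$ is the set of $\theta_0\in\Theta$ whose run converges to $\hat\theta_n$.

### B. Barriers and Size of the Basin

Our main result says that, below the distance $1/(nh^4)$, the IRLS makes almost no progress toward the estimator.

**Theorem 1.** *Let $K$ be polygonal, let $0<\gamma<1$, and let $D_n\to\infty$ with $D_n\le h^{-4}$. With probability tending to one, every run with $\|\theta_0-\hat\theta_n\|\ge D_n/n$ satisfies $\|\theta_t-\hat\theta_n\|\ge D_n^{1-\gamma}/n$ for all $t$.*

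The statement holds for all initial points simultaneously, including data-dependent ones. Since $D_n$ may diverge arbitrarily slowly, it determines the size of the basin without any logarithmic loss.

**Theorem 2.** *Let $K$ be polygonal. For every $\varepsilon>0$ there is $M$ such that, for all large $n$, with probability at least $1-\varepsilon$,*

$$\Big\{\theta:\|\theta-\hat\theta_n\|<\frac1{Mn}\Big\}\subset\mathcal B_n\subset\Big\{\theta:\|\theta-\hat\theta_n\|\le\frac Mn\Big\},$$

*and every run that reaches $\hat\theta_n$ does so within $M$ iterations.*

The mechanism is as follows. Near $\hat\theta_n$, the function $S$ is a concave quadratic plus convex kinks, with a kink wherever a residual crosses $\pm b_lh$. On average the kinks cancel all but a fraction $O(h^2)$ of the curvature. At distances between $1/n$ and $1/(nh^4)$, their fluctuations therefore decide the direction of the gradient.

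The difficulty is that the center is the global maximizer. This is a rare event for the surrounding kinks, and it favors an inward gradient. We move some kinks so as to dig a moat around the center. The move lowers the objective function everywhere relative to the center, so the center remains the maximizer, and the gradient points outward on the outer bank. We then show that the move has bounded likelihood cost at most scales.

## IV. Multi-Start IRLS and its Cost

### A. Number of Restarts

Draw $m=m_n$ initial points independently of each other and of the data. Their common density on $\Theta$ is fixed, bounded, and bounded away from zero near $\tilde\theta$. Let $\check\theta_{n,m}$ be an end point with the largest value of $O$.

**Theorem 3.** *Let $K$ be polygonal.*

*(i) $\Pr[\check\theta_{n,m}=\hat\theta_n]$ tends to $0$ if $m/n^p\to0$, and to $1$ if $m/n^p\to\infty$.*

*(ii) If $h\asymp n^{-\rho}$ with $0<\rho<1/5$ and $m\asymp n^\mu$ with $0<\mu<p$, then*

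$$\|\check\theta_{n,m}-\hat\theta_n\|=n^{-\max\{1-4\rho,\ \mu/p\}+o_P(1)} .$$

At the AMSE-optimal order $\rho=1/7$, the first $n^{3p/7}$ restarts do not improve the exponent $3/7$. Beyond that number, and until $n^p$, the exponent is that of the nearest initial point itself.

The error $n^{-3/7+o(1)}$ is smaller than the statistical error $n^{-2/7}$. Theorem 3 therefore does not conflict with the mean squared errors reported in [4]. The output is statistically equivalent to the estimator, although it is a different peak.

### B. Comparison with a Biweight Kernel

**Proposition 1.** *Let $K(s)=\frac{15}{16}\{(1-s^2)_+\}^2$. There is a fixed ball around $\tilde\theta$ that is contained in $\mathcal B_n$ with probability tending to one.*

This follows from consistency of the Hessian, by an argument of the kind used in [2]. Table I summarizes the comparison.

**Table I.** Orders, in probability, for the IRLS.

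| Kernel | Diameter of $\mathcal B_n$ | Restarts needed |
|---|---|---|
| Epanechnikov | $1/n$ | $n^p$ |
| Any polygonal kernel | $1/n$ | $n^p$ |
| Biweight | $1$ | $1$ |

Linear interpolation of the Biweight profile gives polygonal kernels whose AMSE criterion is arbitrarily close to the optimum. Such a kernel gains finite termination. However fine the fixed interpolation is, the basin then shrinks from order $1$ to order $1/n$.

## V. Conclusion

First, we have shown that for a polygonal kernel the IRLS cannot approach the MLR estimator from outside (Theorem 1), and that the basin has diameter of exact order $1/n$ (Theorem 2).

Secondly, we have shown that of order $n^p$ restarts are needed to obtain the estimator, and we have found the error exponent for fewer restarts (Theorem 3). If a statistically equivalent point is sufficient, an Epanechnikov kernel remains a reasonable choice. If the maximizer itself is wanted, a Biweight kernel is asymptotically preferable (Proposition 1).

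## Appendix

Unless stated otherwise, $K$ is polygonal. The IRLS is affinely equivariant, and the theorems do not depend on the choice of norm. We may thus assume

$$\tilde\theta=0,\qquad 2\sum_l\alpha_lb_l\,\mathrm E[f(0|X)XX^\top]=I .$$

Let $\|X\|\le\beta$ with $\beta\ge1$. Positive constants $c,C$ may change from line to line, $v$ denotes a unit vector, and $n$ is large. We write "whp" for "with probability tending to one".

### A. Preliminary Estimates

Let $U_i$ be independent, and let $\mathsf Y=\sup_{\phi\in\mathcal F}|\sum_i(\phi(U_i)-\mathrm E\phi(U_i))|$ for a uniformly bounded class $\mathcal F$ with envelope $F$. Let $s^2\ge\sup_\phi\sum_i\operatorname{Var}\phi(U_i)$. We use five published results.

- **(P1)** For a VC class, $\mathrm E\mathsf Y\le C(\sum_i\mathrm EF(U_i)^2)^{1/2}$ [13].
- **(P2)** $\Pr[\mathsf Y\ge\mathrm E\mathsf Y+t]\le\exp\{-ct^2/(s^2+\mathrm E\mathsf Y+t)\}$ [14].
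- **(P3)** For a VC class and $n$ iid variables, $\mathsf Y\le C(s\sqrt{\log n}+\log n)$ with probability $1-O(n^{-2})$ ([15] combined with (P2)).
- **(P4)** If a vector has independent coordinates with densities at most $a$, its orthogonal projection onto any $p$-dimensional subspace has density at most $(Ca)^p$ [16].
- **(P5)** Increasing events of independent real variables are positively correlated [17].

The classes to which we apply (P1) and (P3) are semialgebraic of bounded complexity, and hence VC.

Put $M_h(\theta)=\mathrm EO(\theta)=\mathrm E\int K(s)f(\theta^\top X+hs|X)\,ds$, so that $\mathrm EG=nh^3\nabla M_h$. The function $M_0$ is uniquely maximized at $0$. The Hessians $\nabla^2M_h$ are bounded, and $\nabla^2M_h\preceq-cI$ on a fixed ball $\Theta_0\subset\Theta$ around $0$. Hence $\nabla M_h$ has a zero $\theta_h=O(h^2)$.

Since $f'(0|x)=0$, we have $f(e|x)=f(0|x)(1+O(h^2))$ for $|e|\le Ch$. Also $\sqrt{\log n/(nh)}=o(h^2)$. So (P3) gives, whp,

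$$\sup_\Theta|O-M_0|=o(1),\qquad cI\preceq\frac H{nh}\preceq CI\ \text{ and }\ \|G\|\le Cnh^2\ \text{ on }\Theta,\qquad \sup_{\|\theta\|\le h}\Big\|\frac{H(\theta)}{nh}-I\Big\|\le C_0h^2.\tag{2}$$

In particular $\hat\theta_n\to0$ in probability, and all steps have length $O(h)$. Choose a ball $\Theta_1$ around $0$ with $\inf_{\Theta_1}M_0>\sup_{\Theta\setminus\frac12\Theta_0}M_0$. By (1) and (2), whp all runs from $\Theta_1$ stay in $\frac12\Theta_0$, and $G(\hat\theta_n)=0$.

The function $e\mapsto\omega(e)e/h$ has bounded supremum and total variation. Thus one summand of $(G(\theta)-G(\theta'))/h$ has variance at most $C\|\theta-\theta'\|$. Apply (P3) at each dyadic value of $\|\theta-\theta'\|\ge1/n$. Whp, for all $u$ with $\hat\theta_n+u/n\in\Theta$,

$$h^{-1}G(\hat\theta_n+u/n)=-h^2J_uu+O\big(\sqrt{\|u\|\log n}+\log n\big).\tag{3}$$

Here $J_u$ is an average of $-\nabla^2M_h$. It is bounded, and $J_u\succeq cI$ if $\hat\theta_n+u/n\in\Theta_0$.

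Define $R=nh\{\log n/(nh^5)\}^{1/4}$. By (A4), $R=o(nh)$, while $h^{-4}\log n$ and $n(nh^3)^{-1/2}$ are $o(R)$. From (2) and (3), whp:

- **(E1)** Every fixed point $\hat\theta_n+u/n\in\Theta_0$ has $\|u\|\le Ch^{-4}\log n$.
- **(E2)** If $\|u\|\ge R$, the step from $\hat\theta_n+u/n$ has length at most $\|u\|/(2n)$.
- **(E3)** If $\|u\|\le d$ and $1\le d\le h^{-4}$, then $\frac nh\{S(\hat\theta_n)-S(\hat\theta_n+u/n)\}\le Cd^{3/2}\log n$.

Since $G(\theta_h)=O_P(\sqrt{nh^3})$, (3) also gives $\hat\theta_n=o_P(h)$. On $\|\theta\|\le h$, the summands of $G/h$ have envelope $C\mathbb 1\{|y_i|\le Ch\}$. Hence (P1) and (P2) give

$$\mathrm E\sup_{\|\theta\|\le h}\|G-\mathrm EG\|^p\le C(nh^3)^{p/2},\tag{4}$$

and strong concavity of $M_h$ yields $\hat\theta_n-\theta_h=O_P((nh^3)^{-1/2})$. These bounds hold for all maximizers at once. We write $V$ for the closed ball of radius $M(nh^3)^{-1/2}$ around $\theta_h$, with $M$ a large constant.

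### B. Reduction to a Hinge Model

Fix $b>0$ with $3b<b_1$ and $2b<\min_l(b_{l+1}-b_l)$, and put $\ell=bnh$. For $\theta\in V$, call $i$ a *hinge* if $\big||e_i(\theta)|-b_lh\big|\le bh$ for some $l$, which is then unique. Let $\sigma_i=1$ if $|e_i(\theta)|>b_lh$, and $\sigma_i=-1$ otherwise. Define

$$a_i=n\big||e_i(\theta)|-b_lh\big|\in[0,\ell],\qquad z_i=\sigma_i\operatorname{sgn}(e_i(\theta))\,x_i,\qquad w_i=\alpha_lb_l,\qquad\chi_i=\sigma_i\alpha_l .$$

From now on, sums run over hinges. When $\theta$ moves to $\theta+u/n$ with $\|u\|\le R$, only hinges can change weight, and hinge $i$ does so when $z_i^\top u$ passes $a_i$. Direct expansion gives

$$B(u):=\frac nh\Big\{S\Big(\theta+\frac un\Big)-S(\theta)-\frac{G(\theta)^\top u}n\Big\}=-\frac12u^\top Qu+\sum_ik_i(z_i^\top u-a_i),$$

where $Q=H(\theta)/(nh)$ and $k_i(s)=w_is_+-\chi_is_+^2/(2nh)$. For $s\le\beta R$, the function $k_i$ is non-decreasing and equals $(1+o(1))w_is_+$. Therefore

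$$A=\{B(u)\le0\text{ for all }\|u\|\le R\}$$

is an increasing event of $a=(a_i)$. It holds at $\theta=\hat\theta_n$.

For fixed $\theta$, condition on all covariates and on the interval containing each $e_i(\theta)$, in the partition of $\mathbb R$ by the points $\pm b_lh$ and $\pm(b_l\pm b)h$. This fixes $Q,z_i,w_i,\chi_i$. The $a_i$ remain independent, with densities $f_i=(1+O(h^2))/\ell$ on $[0,\ell]$. We call this conditional law $P$ a *hinge model*, and we put $P^*=P(\cdot\,|A)$ and $\nu=\ell^{-1}\sum_iw_i\delta_{z_i}$.

The model is *regular* if, for all $v$,

$$\nu(\mathbb R^p)\le C_0,\qquad \max\Big\{\|Q-I\|,\ \Big|\int(z^\top v)_+^2d\nu-1\Big|,\ \Big|\frac1\ell\sum_i\chi_i(z_i^\top v)_+^3\Big|\Big\}\le C_0h^2 .\tag{5}$$

For each $l$, the four intervals adjacent to $\pm b_lh$ realize each combination of $z_i=\pm x_i$ and $\sigma_i=\pm1$ once. The two sums in (5) therefore have means $1+O(h^2)$ and $O(h^2)$. By (P3), for large $C_0$, whp the model is regular at every $\theta\in V$. Regularity implies that, for some $c_0>0$,

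$$\nu\{z:z^\top v\ge c_0\}\ge c_0\quad\text{for all }v.\tag{6}$$

A regular model with $P(A)\ge h^{2p+1}$ is called *admissible*.

For $p=1$, the event $A$ resembles the persistence of an integrated random walk, studied by Sinai [18]. The next lemma is a Kac–Rice type argument. The idea of relating persistence to the location of a maximum appears in Molchan [19].

**Lemma 1.** *The maximizer $\hat\theta_n$ is unique whp. For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If an event $F$ of the hinge data has $P^*(F)\le\varepsilon'$ in every admissible model for large $n$, then $\limsup_n\Pr[F\text{ holds at }\hat\theta_n]\le\varepsilon$.*

*Proof.* Choose $M$ so that all maximizers lie in $V$ with probability at least $1-\varepsilon/2$. Constants may now depend on $M$.

Call a sample *inner* if $|y_i|\le bh$. Inner samples have weight $\omega(0)$ and are not hinges at any $\theta\in V$. Let $\mathcal H$ be generated by the covariates, the set of inner indices, and the other responses. On $V$, we have $G=\zeta+G_0$, where $\zeta=\omega(0)\sum_{\rm inner}y_ix_i$. The function $G_0$ and all hinge data are $\mathcal H$-measurable. Whp $\sum_{\rm inner}x_ix_i^\top\succeq cnhI$. On this event, (P4) shows that $\zeta$ has conditional density at most $C(nh^3)^{-p/2}$ given $\mathcal H$.

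For a continuous function $\phi$, the maximizer of $\phi(\theta)+\zeta^\top\theta$ over $V$ is unique for almost every $\zeta$. Indeed, the maximum is convex in $\zeta$, and each maximizer is a subgradient. This proves uniqueness, since $\varepsilon$ is arbitrary.

Let $E_\theta$ be the event that regularity, $A$, and $F$ all hold at $\theta$. If $\hat\theta_n\in V$ satisfies $E_{\hat\theta_n}$, then $-\zeta$ lies in the image of $\{\theta\in V:E_\theta\}$ under $G_0$. This map is piecewise affine with Jacobian $-H$. Hence

$$\Pr[F\text{ at }\hat\theta_n]\le\frac\varepsilon2+o(1)+C(nh^3)^{-p/2}\int_V\mathrm E\big[\det H(\theta)\,\mathbb 1_{E_\theta}\big]d\theta .$$

In every regular model, $P(A\cap F)\le\varepsilon'P(A)+h^{2p+1}$. The second term contributes at most $C(nh^3)^{-p}(nh)^ph^{2p+1}=Ch$.

For the first term, note that if $A$ holds at $\theta$, then $\theta$ maximizes $\theta'\mapsto S(\theta')-G(\theta)^\top\theta'$ over $V$. So almost every value of $G$ is taken at no more than one such $\theta$. The area formula and (4) give

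$$\mathrm E\int_V\det H(\theta)\,\mathbb 1\{A\text{ at }\theta\}\,d\theta\le\mathrm E\operatorname{vol}G(V)\le C(nh^3)^{p/2}.$$

The total is at most $\varepsilon/2+C\varepsilon'+o(1)$. ∎

### C. Analysis of the Hinge Model

All estimates in this subsection are uniform over admissible models, and $\mathrm E$ refers to $P$.

**Two shape functions.** We use functions $\psi$ on $[0,\infty)$ with $\psi(0)=\psi'(0)=0$, with $\psi'$ Lipschitz, and with $\psi''=0$ on $(1,\infty)$. The first is given by $\psi_0''=-1$ on $[0,1]$. The second is given by

$$\psi_1'(s)=s-\varepsilon_0\min\{s/\delta^2,1/s\}\ \text{ on }[0,\tfrac12],\qquad\psi_1''=-2\ \text{ on }(\tfrac12,1),$$

where $\varepsilon_0=1/(8\beta^2C_0)$. We fix $\delta<\min\{1/2,\sqrt{\varepsilon_0}\}$ so small that

$$\psi_1(\tfrac12)=\tfrac18-\varepsilon_0\big(\tfrac12+\log\tfrac1{2\delta}\big)<-\tfrac14 .$$

On $(0,\frac12]$, the derivative $\psi_1'$ starts negative and changes sign at most once. On $[\frac12,1]$ it is at most $\frac12$, and $\psi_1'(1)\le-\frac12$. Both functions therefore satisfy

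$$\psi<0\text{ on }(0,\infty),\qquad\psi'(1)<0,\qquad\psi''\le0\text{ on }(0,\delta).\tag{7}$$

Moreover, $s\psi_1'(s)\ge s^2-\varepsilon_0$ on $[0,\frac12]$.

**Moves.** Let $1\le D\le R$ and $0<q\le1/(2\|\psi''\|_\infty)$, and put $g(t)=q\psi''(t/D)$. The *move* $(\psi,D,q)$ changes $a$ into $a'$, independently for each $i$, using auxiliary randomness.

- If $a_i\le D$, then with probability $g_-(a_i)$ the hinge is *deleted*: $a_i'$ is a fresh sample from $f_i$ conditioned on $(D,\ell]$.
- If $a_i>D$, then with probability $\int g_+f_i/P(a_i>D)$ the hinge is *inserted*: $a_i'$ is a fresh sample with density proportional to $g_+f_i$.

Otherwise $a_i'=a_i$. The law of $a'$ has density $L=\prod_i(1+g_i(a_i))$ with respect to $P$. Here $g_i=g$ on $[0,D]$, and on $(D,\ell]$ it is the constant, of size $O(qD/\ell)$, that makes $\mathrm Eg_i=0$. Thus, for every event $F$,

$$P\big(a'\in F,\ L(a')\le e^t\big)\le e^tP(F).\tag{8}$$

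We have $\log L\le\sum_ig_i$, $|g_i|\le Cq$, and $\sum_i\mathrm Eg_i^2\le Cq^2D$. Independence and Bernstein's inequality give

$$\mathrm EL^2\le e^{Cq^2D},\qquad P\big(L(a')>e^t\big)\le\exp\Big(-\frac{ct^2}{q^2D+qt}\Big)\quad\text{for }t\ge Cq^2D.\tag{9}$$

An event is *$D$-local* if it is determined by $(\min\{a_i,D\})_i$ and the auxiliary randomness of the move. The event $\{L(a')>e^t\}$ is an example. Put $Z(D)=P(A\mid a_i>D\text{ for all }i)$. Since $A$ is increasing,

$$P(A\cap E)\le Z(D)P(E)\quad\text{for every $D$-local }E.\tag{10}$$

**Barriers.** For $r\le R$, define the following sum of non-negative terms:

$$W_r(v)=\sum_i\Big(w_i+\frac{\chi_ia_i}{nh}\Big)(z_i^\top v)\,\mathbb 1\{a_i<r\,z_i^\top v\}.$$

We say that there is a *barrier at $r$* if $\inf_vW_r(v)\ge(1+C_0h^2)r$. By (5),

$$\mathrm EW_r(v)=r+O(h^2r).\tag{11}$$

**Lemma 2.** *Let $\psi\in\{\psi_0,\psi_1\}$. Outside a $D$-local event of probability at most $Ce^{-cqD}$, the move $(\psi,D,q)$ has the following properties.*

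*(a) It changes at most $CqD$ hinges.*

*(b) $B(u;a')\le B(u;a)$ for $\|u\|\le R$, and $B(u;a')\le B(u;a)-cqD\|u\|$ for $D\le\|u\|\le R$.*

*(c) If $\psi=\psi_1$ and $r=D/(2\beta)$, then $W_r(v;a')\ge W_r(v;a)+cqD$ for all $v$.*

*Proof.* Let $\xi_i=1,-1,0$ for inserted, deleted, and unchanged hinges, respectively. Let $t_i\in[0,D]$ be the new position of an inserted hinge or the old position of a deleted one. For bounded $\phi$,

$$\mathrm E[\xi_i\phi(t_i)]=\frac{qD}\ell\Big\{\int_0^1\phi(Ds)\psi''(s)\,ds+O(h^2\|\phi\|_\infty)\Big\}.$$

Let $N=\sum_i|\xi_i|$, and let $N'$ count the deleted hinges with $a_i'\le\beta R$. Then $\mathrm EN\le CqD$, and $\mathrm EN'=o(qD)$ because $R=o(\ell)$. Dropping the old contributions of the inserted hinges gives

$$B(u;a')-B(u;a)\le\sum_i\xi_iw_i(z_i^\top u-t_i)_++\big(CN'+o(1)N\big)\|u\| .$$

Fix a small $\eta>0$. Apply (P1) and (P2), with envelope $C|\xi_i|$, to $N$, to $N'$, and to the two families

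$$\sum_i\xi_iw_i\frac{(z_i^\top u-t_i)_+}{\|u\|},\qquad\sum_i\xi_iw_i(z_i^\top v)\mathbb 1\{t_i<rz_i^\top v\}.$$

Outside a $D$-local event of probability $Ce^{-cqD}$, all of them are within $\eta qD$ of their means. This gives (a), and also

$$B(u;a')-B(u;a)\le qD\Big\{D\int\psi\big((z^\top u)_+/D\big)\,d\nu+C\eta\|u\|\Big\}.$$

By (7), $\psi(s)\le-cs$ for $s\ge c_0\delta/\beta$. By (6), the right side is then at most $-cqD\|u\|$ for $\|u\|\ge\delta D/\beta$, if $\eta$ is small. For smaller $u$, no inserted hinge contributes, because insertions have $t_i\ge\delta D$. Deletions only lower $B$. This proves (b).

For (c), put $s=(z^\top v)_+/(2\beta)\le\frac12$. The change in $W_r(v)$ is at least $qD\{2\beta\int s\psi_1'(s)\,d\nu-C\eta\}$. By (5),

$$2\beta\int s\psi_1'(s)\,d\nu\ge2\beta\Big(\frac{1+o(1)}{4\beta^2}-\varepsilon_0C_0\Big)=\frac{1+o(1)}{4\beta}.\qquad∎$$

The next lemma shows that conditioning on $A$ raises the probability of a $D$-local event by at most a power of $D$, uniformly in $n$. It plays the role of quasi-multiplicativity of arm events in percolation [20].

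**Lemma 3.** *There are constants $\kappa$ and $D_0$ such that $Z(D)\le D^\kappa P(A)$ for $D_0\le D\le R$.*

*Proof.* **Step 1.** We show that

$$P\big(B(u)\le0\text{ for }\|u\|\le r\big)\ge r^{-C}\qquad\text{for }2\le r\le h^{-1}.\tag{12}$$

For $\|u\|\le2r$, (5) gives $\mathrm EB(u)=O(h^2r^2+r^3/\ell)=O(1)$. By (P1), $\sup_{\|u\|\le2r}B(u)\le Cr^{3/2}$ with probability at least $3/4$.

Apply the move $(\psi_0,r,\lambda r^{-1/2})$ with a large constant $\lambda$. For $r$ above a constant $r_0$, Lemma 2(b) shows that $a'$ lies in $F_r=\{B\le0\text{ on }r\le\|u\|\le2r\}$ with probability at least $1/2$. The Cauchy–Schwarz inequality and (9) give $P(F_r)\ge1/(4\mathrm EL^2)\ge c$.

With probability at least $c$, all $a_i$ exceed $\beta r_0$, and then $B\le0$ on $\|u\|\le r_0$. All these events are increasing, so (P5) applied over dyadic annuli gives (12).

**Step 2.** Let $D_0\le D\le h^{-1/3}$. Obtain $a^\circ$ from $a$ by resampling every $a_i\le D$ from $f_i$ conditioned on $(D,\ell]$. Then $Z(D)=P(a^\circ\in A)$. Independently, obtain $a'$ from $a$ by the move $(\psi_0,D^3,D^{-7/4})$.

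Let $E$ be the event that more than $CD$ hinges have $a_i\le D$, or that the exceptional event of Lemma 2 occurs, or that $L(a')>e$. It is $D^3$-local, and $P(E)\le Ce^{-c\sqrt D}$. Given the $D^3$-local information, $a^\circ$ is stochastically dominated by the law defining $Z(D^3)$. Hence $P(a^\circ\in A,\ E)\le Z(D^3)P(E)$.

Outside $E$, for $D^3\le\|u\|\le R$ and large $D_0$,

$$B(u;a')\le B(u;a)-cD^{5/4}\|u\|\le B(u;a^\circ)+(CD-cD^{5/4})\|u\|\le B(u;a^\circ).$$

Let $A_{\rm out}=\{B\le0\text{ on }D^3\le\|u\|\le R\}$. By (8), $P(a^\circ\in A,\ E^c)\le eP(A_{\rm out})$. By (P5) and (12), $P(A_{\rm out})\le D^CP(A)$. Therefore

$$Z(D)\le Ce^{-c\sqrt D}Z(D^3)+D^{C_1}P(A).\tag{13}$$

**Step 3.** Put $\kappa=\max\{C_1+1,\,6p+3\}$. For $D>h^{-1/3}$, admissibility gives $Z(D)\le1\le D^\kappa P(A)$. Enlarge $D_0$ so that $Ce^{-c\sqrt D}D^{3\kappa}+D^{C_1}\le D^\kappa$ for $D\ge D_0$. Then (13) carries the claim from $D^3$ to $D$. Induction on the number of cubings needed to exceed $h^{-1/3}$ completes the proof. ∎

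**Lemma 4.** *Let $0<\gamma<1$ and $D=D_n\to\infty$ with $D\le h^{-4}$. Then $P^*(\text{there is a barrier at some }r\in[D^{1-\gamma},D])\to1$.*

*Proof.* Put $d_j=\delta^{J-j}D$ and $r_j=d_j/(2\beta)$ for $j=1,\dots,J$, where $J$ is maximal subject to $r_1\ge D^{1-\gamma}$. Then $J\asymp\log D$. Let $j^*$ be the least $j$ with a barrier at $r_j$, and let $j^*=\infty$ if there is none.

Let $g_{ji}$ be the function $g_i/q$ of the move $(\psi_1,d_j,q)$, which does not depend on $q$. Set

$$\Delta_j=d_j^{-1/2}\Big\{\sup_v|W_{r_j}(v)-\mathrm EW_{r_j}(v)|+\Big|\sum_ig_{ji}(a_i)\Big|\Big\},\qquad\Delta=\sum_{j=1}^J\Delta_j .$$

By (P1), $\mathrm E\Delta\le CJ$. The variable $\Delta$ is a supremum, over signs and directions $v_1,\dots,v_J$, of sums of independent centered terms. Before centering, these terms have envelope

$$F(a_i)=C\sum_jd_j^{-1/2}\big(\mathbb 1\{a_i\le d_j\}+d_j/\ell\big).$$

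Since the $d_j$ are geometric, $F\le C$ and $\sum_i\mathrm EF(a_i)^2\le CJ$. By (P2), $P(\Delta>t)\le e^{-ct}$ for $t\ge CJ$. This event is $D$-local, so (10) and Lemma 3 give $P^*(\Delta>t)\le D^\kappa e^{-ct}$. Consequently,

$$\mathrm E^*\Delta\le C_\gamma J .\tag{14}$$

Fix a large $\lambda$ and an index $j$, and apply the move $(\psi_1,d_j,\lambda d_j^{-1/2})$. Suppose that $a\in A$, that $j^*(a)=\infty$, that $\Delta_j(a)\le\sqrt\lambda$, and that the conclusions of Lemma 2 hold. Then $a'$ has four properties.

1. It lies in $A$, by Lemma 2(b).
2. It has a barrier at $r_j$. Indeed, $h^2r_j\le\sqrt{d_j}$, so (11) and Lemma 2(c) give
$$W_{r_j}(v;a')-(1+C_0h^2)r_j\ge(c\lambda-\sqrt\lambda-C)\sqrt{d_j}>0 .$$
3. It has no barrier at $r_{j'}$ for $j'<j$. Insertions occur at positions at least $\delta d_j\ge d_{j'}$, which do not enter $W_{r_{j'}}$, and deletions only lower $W_{r_{j'}}$.
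4. By Lemma 2(a), $\log L(a')\le\lambda\Delta_j(a)+C\lambda^2\le C'\lambda^2$.

Thus $a'\in A\cap\{j^*=j\}$. Apply (8), and bound the exceptional event of Lemma 2 by (10) and Lemma 3. After division by $P(A)$,

$$P^*(j^*=\infty)\le P^*(\Delta_j>\sqrt\lambda)+e^{C'\lambda^2}P^*(j^*=j)+Cd_j^\kappa e^{-c\lambda\sqrt{d_j}} .$$

Now average over $j$. The events $\{j^*=j\}$ are disjoint, so (14) gives

$$P^*(j^*=\infty)\le C_\gamma\lambda^{-1/2}+e^{C'\lambda^2}/J+o(1).$$

Let $n\to\infty$, and then $\lambda\to\infty$. ∎

**Lemma 5.** *Let $0<\gamma<1/2$ and $D=D_n\to\infty$ with $D\le R$. Then the event $F=\{B(u)\le-D^{1/2-\gamma}\|u\|\text{ for }D\le\|u\|\le R\}$ has $P^*(F)\to1$.*

*Proof.* Apply the move $(\psi_0,D,D^{-(1+\gamma)/2})$, and put $t=D^{-\gamma/4}$. By Lemma 2 and (9), there is a $D$-local event of probability at most $Ce^{-cD^{\gamma/2}}$ outside which $a\in A$ implies both $a'\in A\cap F$ and $L(a')\le e^t$. By (8), (10), and Lemma 3,

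$$1\le e^tP^*(F)+CD^\kappa e^{-cD^{\gamma/2}}.\qquad∎$$

### D. Proof of Theorem 1

By Lemmas 1 and 4, whp the hinges at $\hat\theta_n$ have a barrier at some $r\in[D_n^{1-\gamma},D_n]$. Let $\theta=\hat\theta_n+u/n$ with $r\le\|u\|\le R$. Since $G(\hat\theta_n)=0$,

$$H(\theta)\,(T(\theta)-\hat\theta_n)=\sum_i\{\omega(e_i(\theta))-\omega(e_i(\hat\theta_n))\}\,e_i(\hat\theta_n)\,x_i=h\sum_{i\in I}\Big(w_i+\frac{\chi_ia_i}{nh}\Big)z_i ,$$

where $I$ is the set of hinges whose weight has changed.

Put $v=u/\|u\|$. Every $i\in I$ has $z_i^\top v\ge0$, and $I$ contains all $i$ with $a_i<rz_i^\top v$. Taking the inner product with $v$ and using (2), we obtain

$$n\|T(\theta)-\hat\theta_n\|\ge\frac{W_r(v)}{1+C_0h^2}\ge r .$$

If $\|u\|\ge R$, then (E2) gives $n\|T(\theta)-\hat\theta_n\|\ge R/2\ge r$. So no step enters the open ball of radius $r/n$ around $\hat\theta_n$ from outside. ∎

### E. Proof of Theorem 2

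By Theorem 1, $\Pr[n\sup_{\theta\in\mathcal B_n}\|\theta-\hat\theta_n\|>D_n]\to0$ for every $D_n\to\infty$. Hence this variable is bounded in probability, which is the outer inclusion.

For $d>0$, let $N_d$ be the number of hinges with $a_i\le\beta d$. The event $\{N_d\ge j\}$ is decreasing, so (P5) gives $P^*(N_d\ge j)\le P(N_d\ge j)\le Cd/j$. We transfer this bound to $\hat\theta_n$ by Lemma 1.

Take $j=1$ and $d$ small. With probability close to one, no weight changes on the ball of radius $d/n$ around $\hat\theta_n$. Then $T=\hat\theta_n$ on that ball, which is the inner inclusion.

Take $d$ to be the outer constant and $j$ large. With probability close to one, $T$ takes at most $2^j$ values on $\mathcal B_n$. A run that reaches $\hat\theta_n$ stays in $\mathcal B_n$ and repeats no point before arriving. It therefore takes at most $2^j$ steps. ∎

### F. Proof of Theorem 3

By Theorem 2, with probability at least $1-\varepsilon$ the initial distribution gives $\mathcal B_n$ a mass between $c_\varepsilon n^{-p}$ and $C_\varepsilon n^{-p}$. Together with uniqueness of $\hat\theta_n$, this proves (i).

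For (ii), put $d=nm^{-1/p}$, which is of the order of a positive power of $n$. Whp the distance from $\hat\theta_n$ to the nearest initial point lies between $d/(n\log n)$ and $(d\log n)/n$. Theorem 1 with $D_n=\min\{d/\log n,\,h^{-4}\}$ and arbitrary $\gamma$ gives the lower bound on the error.

Whp the nearest initial point lies in $\Theta_1$, so its run is not discarded. By (1), $\check\theta_{n,m}$ has objective value at least that of this point, and so it lies in $\Theta_0$. By (E1), $u=n(\check\theta_{n,m}-\hat\theta_n)$ satisfies $\|u\|\le Ch^{-4}\log n\le R$. This gives the upper bound when $\mu/p\le1-4\rho$.

Otherwise, take $\gamma$ so small that $D=d^{1+2\gamma}\le h^{-4}$. By (E3), $-B(u)\le Cd^{3/2}\log^{5/2}n$. By Lemmas 1 and 5, whp every $u'$ with $D\le\|u'\|\le R$ has

$$-B(u')\ge D^{3/2-\gamma}=d^{3/2+2\gamma-2\gamma^2},$$

which is larger. Hence $\|u\|<d^{1+2\gamma}$, and $\gamma$ is arbitrary. ∎

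### G. Proof of Proposition 1

For a Biweight kernel, $\omega(e)=\frac{15}4(1-e^2/h^2)_+$. The estimates on $\Theta$ in (2) hold with the same proof. Thus whp all runs from $\Theta_1$ stay in $\Theta_0$, and $\hat\theta_n$ is interior to $\Theta_0$.

The function $K''$ is bounded, compactly supported, and piecewise polynomial. By (P3), whp the piecewise Hessian of $O$ is uniformly within $O(\sqrt{\log n/(nh^5)})=o(1)$ of $\nabla^2M_h$. Since $O$ is $C^1$, it is strongly concave on $\Theta_0$.

By (1) and boundedness of $S$, we have $\nabla S(\theta_t)=G(\theta_t)\to0$ along each run from $\Theta_1$. Strong concavity then gives $\theta_t\to\hat\theta_n$. ∎
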